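# Minimax Rates of One-pass and Multi-pass Sketched Algorithms for Least-Squares Regression over Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a sketch of the Gram matrix is worth for least-squares regression over a Hilbert space, a setting that includes kernel regression. Assume a source condition of order $\zeta\ge1$ and a capacity condition of order $\gamma$. We find the minimax error, up to constants and in a scale of norms, over all algorithms that multiply the Gram matrix by $m$ vectors in each of a fixed number of passes. With one pass, the minimax error is that of a sample of size $\min(n,m^{1+2/\gamma})$. Hence a sketch dimension of order $n^{\gamma/(2+\gamma)}$ is necessary and sufficient for the optimal rate, whatever the regularity and the norm. For $\zeta>1$ this is polynomially smaller than the dimension previously known to suffice, and polynomially larger than the effective dimension. With $r\ge2$ passes, the effective dimension suffices if and only if $\zeta\le r+1$.

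## 1. Introduction

Let $(x,y)$ have an unknown law $\rho$, where $x$ lies in an infinite-dimensional separable real Hilbert space $H$ and $y$ is real. From $n$ independent copies $(x_i,y_i)$ one seeks to minimize

$$\mathcal E(\omega)=\mathbb E(\langle\omega,x\rangle-y)^2,\qquad \omega\in H.\tag{1}$$

Kernel regression is the case in which $x$ is a feature vector.

The problem is governed by the regularity $\zeta$ of the target and the capacity $\gamma$ of the inputs. Spectral algorithms attain the error $n^{-(\zeta-a)/(2\zeta+\gamma)}$, where $a$ selects a norm between the prediction norm ($a=0$) and the $H$-norm ($a=1/2$). This rate is optimal (Caponnetto & De Vito, 2007; Blanchard & Mücke, 2018). Such algorithms use the whole $n\times n$ Gram matrix $K$, although the effective dimension is only $d_n=n^{\gamma/(2\zeta+\gamma)}$. A sketched algorithm keeps only a product $KG$, where $G$ has $m\ll n$ columns.

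For ridge regression, $m\approx d_n$ is enough. Yang et al. (2017) proved this for random sketches with fixed design, and Rudi et al. (2015) for leverage-score subsampling with $1/2\le\zeta\le1$. Liu et al. (2019) showed that the dimension of Yang et al. is sharp for sketched ridge regression.

The work closest to ours is that of Lin & Cevher (2018; 2020), who obtained optimal rates from a sketch for arbitrarily smooth targets. For $\zeta>1$, however, they need

$$m\gtrsim n^{\frac{\gamma(\zeta-a)}{(1-a)(2\zeta+\gamma)}}.\tag{2}$$

This quantity increases with $\zeta$, while $d_n$ decreases, and it can be close to $n$. Wang & Wang (2026) widen the range of admissible targets but keep the same sketch dimension.

These results leave open whether (2) is the price of sketching or only of one family of estimators. Lower bounds for reading entries of $K$ (Cesa-Bianchi et al., 2015; Fernandez et al., 2019) do not decide this, since a sketch involves every entry. Lower bounds for solving linear systems from products (Braverman et al., 2020; Dereziński et al., 2026) concern a different task.

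We answer the question for every fixed number of passes over $K$. For $\zeta\ge1$, the smallest sketch dimension that permits the optimal rate has the following order.

| Passes | Necessary and sufficient $m$ |
|---|---|
| $r=1$ | $n^{\gamma/(2+\gamma)}$ |
| $r\ge2$ and $\zeta\le r+1$ | $d_n$ |
| $r\ge2$ and $\zeta>r+1$ | $d_n^{(\zeta-a)/(r+1-a)}$ |

In particular, one oblivious sketch with $O(n^{1/3})$ columns always suffices. For $\gamma=1$, $\zeta=3$ and $a=1/2$, condition (2) asks for $n^{5/7}$ columns. The true requirement is $n^{1/3}$ with one pass and $n^{1/7}$ with two.

The one-pass exponent arises as follows. The Nyström approximation built from $KG$ underestimates $K$ by about $\mu=m^{-1/\gamma}$. A second sketch, taken in the same pass, turns this bias into a centered error of size $\mu/\sqrt m$ per coordinate. That is the noise level of a sample of size $m^{1+2/\gamma}$. Our lower bound shows that no algorithm can remove this noise.

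Section 2 defines the class of algorithms and the new estimator. Section 3 states the results, and Section 4 proves them.

## 2. Learning with Sketched Algorithms

### 2.1 Notations and Auxiliary Operators

Let $S_\rho:H\to L^2_{\rho_X}$ map $\omega$ to $\langle\omega,\cdot\rangle$. Put $T=S_\rho^*S_\rho=\mathbb E[x\otimes x]$ and $L=S_\rho S_\rho^*$. The empirical counterparts are

$$S\omega=n^{-1/2}(\langle\omega,x_i\rangle)_{i\le n},\qquad T_{\mathbf x}=S^*S,\qquad K=SS^*,\qquad \bar y=n^{-1/2}(y_i)_{i\le n}.$$

We write $\omega_H$ for the minimizer of (1) and $f_H=S_\rho\omega_H$. The error of a predictor $\hat f$ is

$$\operatorname{err}_a(\hat f)=\|L^{-a}(\hat f-f_H)\|_\rho,\qquad a\in[0,1/2].$$

For $a>0$ it is infinite if $\hat f-f_H$ is outside the range of $L^a$. If $\hat f=S_\rho\hat\omega$, it is at most $\|T^{1/2-a}(\hat\omega-\omega_H)\|$.

We use four standard facts.

- **(F1)** $\|A^sB^s\|\le\|AB\|^s$ for $A,B\succeq0$ and $0\le s\le1$ (Fujii et al., 1993). In particular, $\|\Pi B^s\|\le\|\Pi B\|^s$ for an orthogonal projection $\Pi$.
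- **(F2)** The function $t\mapsto t/(t+\lambda)$ is operator monotone and operator concave on $[0,\infty)$.
- **(F3)** $\|f(A)-f(B)\|_{HS}\le\operatorname{Lip}(f)\|A-B\|_{HS}$ for self-adjoint $A,B$.
- **(F4)** For $p\ge q$, the singular values of a standard Gaussian $p\times q$ matrix lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001).

### 2.2 Algorithms with a Fixed Number of Passes

**Definition.** An *$(r,m)$-algorithm* is given $\bar y$. In each of $r$ passes it chooses a matrix $V\in\mathbb R^{n\times m}$ and receives $KV$. The choice may depend on $\bar y$, on earlier answers and on a random seed. Its prediction $\hat f(x)$ is any measurable function of this information and of the vector $Sx$.

Computation is unrestricted, and the predictor need not be linear. The sketched algorithms of Yang et al. and of Lin & Cevher are $(1,m)$-algorithms, as is plain Nyström subsampling. Our estimator is the following.

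**Algorithm 1.** The parameters are $r$, an even $m$, and $0<\mu<\lambda$.

1. Draw independent $G,G'\in\mathbb R^{n\times m/2}$ with i.i.d. $N(0,2/m)$ entries. In the first pass obtain $KG$ and $KG'$. Let $K_1=KG(G^\top KG)^\dagger G^\top K$, and let $\Pi$ be the spectral projection of $K_1$ for $[\mu,\infty)$.
2. If $r=1$, put $Y=(KG'-K_1G')G'^\top$ and
$$\hat K=\Pi\big(K_1+\tfrac12(Y+Y^\top)\big)\Pi.$$
If $r\ge2$, let $V$ be a basis of the range of $\Pi$, and obtain $KV,\dots,K^{r-1}V$ in the remaining passes. Let $Q$ be the orthogonal projection onto the span of $V,\dots,K^{r-2}V$, and put
$$\hat K=KQ+QK-QKQ.$$
3. Let $P$ be the spectral projection of $\hat K$ for $[\lambda,\infty)$. Find $\hat\alpha$ in the range of $P$ such that
$$P\Pi(\hat K\hat\alpha-\bar y)=0,\tag{3}$$
taking $\hat\alpha=0$ if there is no unique solution. Output $\hat f=S_\rho S^*\hat\alpha$.

**Remark 1.** Apart from the products with $K$, the cost is $O(nm^2)$ operations. The matrix $K_1$ is the usual one-pass Nyström approximation (Tropp et al., 2017). Correcting a low-rank approximation with an independent sketch of its residual is an idea from trace estimation (Meyer et al., 2021; Persson et al., 2022). For $r\ge2$, Step 2 is a block Krylov iteration (Musco & Musco, 2015), and (3) is a Petrov–Galerkin equation. Liu & Schäfer (2026) study a different bias correction, based on resampling, for finite-dimensional sketched ridge regression.

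## 3. Convergence Results

### 3.1 Assumptions

**Assumption 1 (moments).** The variables $\|x\|$ and $y$ are square integrable, and

$$\mathbb E[\|x\|^2\,x\otimes x]\preceq\kappa^2T,\qquad \mathbb E[(y-f_H(x))^2\,x\otimes x]\preceq\sigma^2T.$$

**Assumption 2 (source).** The risk (1) has a minimizer $\omega_H=T^{\zeta-1/2}v_0$ with $\|v_0\|\le R$, where $\zeta\ge1$.

**Assumption 3 (capacity).** For some $\gamma\in(0,1]$ and all $t>0$, $\operatorname{tr}(T(T+t)^{-1})\le c_\gamma t^{-\gamma}$.

For these exponents, the hypotheses of Lin & Cevher (2018) imply ours. The regression function need not equal $f_H$. Assumption 1 covers bounded and Gaussian inputs, and taking traces in it gives $\operatorname{tr}T\le\kappa^2$ and $\mathbb E\|x\|^4\le\kappa^4$.

The constants $\kappa,\sigma,R,c_\gamma$ are positive and fixed. The symbols $\lesssim$ and $\asymp$ hide factors that depend only on them, on $\zeta,\gamma,r$, and on the confidence level.

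### 3.2 Results for Algorithm 1

**Theorem 1.** *Under Assumptions 1–3, for each $\delta\in(0,1)$ there are constants $c_1,c_2$ with the following property. Let $m$ be a multiple of $4$ with $8\le m\le n^{\gamma/2}$. Let $\mu=c_1m^{-1/\gamma}$ and $c_2\mu\le\lambda\le1$. Then, with probability at least $1-\delta$, for all $a\in[0,1/2]$:*

*1) If $r=1$,*
$$\operatorname{err}_a(\hat f)\lesssim\lambda^{-a}\Big(\lambda^\zeta+\frac1{\sqrt{n\lambda^\gamma}}+\frac1{\sqrt{m^{1+2/\gamma}\lambda^\gamma}}\Big).$$

*2) If $r\ge2$,*
$$\operatorname{err}_a(\hat f)\lesssim\lambda^{-a}\Big(\lambda^\zeta+\frac1{\sqrt{n\lambda^\gamma}}\Big)+m^{-(r+1-a)/\gamma}.$$

With one pass, the sketch contributes a second variance term. With more passes, it contributes an approximation term. To state the resulting rates, define

$$\epsilon_r(n,m)=\begin{cases}\big(n\wedge m^{1+2/\gamma}\big)^{-\frac{\zeta-a}{2\zeta+\gamma}},&r=1,\\[1mm] n^{-\frac{\zeta-a}{2\zeta+\gamma}}+m^{-\frac{\min(\zeta,r+1)-a}{\gamma}},&r\ge2.\end{cases}$$

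**Corollary 2.** *For all $1\le m\le n$ there is an $(r,m)$-algorithm which, under Assumptions 1–3, has $\operatorname{err}_a(\hat f)\lesssim\epsilon_r(n,m)$ with probability at least $1-\delta$.*

### 3.3 Results for Arbitrary Sketched Algorithms

**Theorem 3.** *There is a constant $c>0$ such that, for all $1\le m\le n$, all $a\in[0,1/2]$ and every $(r,m)$-algorithm, some $\rho$ satisfying Assumptions 1–3 has*

$$\mathbb P\big(\operatorname{err}_a(\hat f)>c\,\epsilon_r(n,m)\big)\ge2/5.$$

Let $\mathcal M_r(n,m)$ be the infimum of the errors that an $(r,m)$-algorithm can guarantee with probability $3/4$, uniformly under Assumptions 1–3. Corollary 2 and Theorem 3 give our main result.

**Corollary 4.** *For $1\le m\le n$,*
$$\mathcal M_r(n,m)\asymp\epsilon_r(n,m).$$
*The rate $n^{-(\zeta-a)/(2\zeta+\gamma)}$ is therefore attainable if and only if $m$ has at least the order listed in Section 1. For $\zeta>1$, it is attainable with $m\asymp d_n$ if and only if $r\ge\max(2,\zeta-1)$.*

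**Remark 2.** The improvement over (2) requires a new estimator. The earlier estimators lie in the range of $S^*G$, with $G$ independent of the data. Steps 1 and 2 of Section 4.5, taken with $r=0$, show that all elements of that range can have error $\gtrsim m^{-(1-a)/\gamma}$. This forces (2). With one pass, Algorithm 1 works in the range of $S^*KG$ instead.

**Remark 3.** Theorem 3 uses Gaussian inputs. If inputs must be bounded, it still holds for estimators in the span of the inputs, with probability $3/10$ and an extra factor $(\log 2n)^{-(\zeta-a)}$. See Section 4.3. So the exponents are also optimal for these estimators under the hypotheses of Lin & Cevher (2018).

## 4. Proof

We first prove a deterministic error bound and then verify its hypotheses. The lower bounds follow.

### 4.1 Deterministic Estimates

Let $\nu$ be a fixed multiple of $\mu$ with $4\mu\le\nu\le\lambda/2$, and let $\lambda\le1$. Write

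$$\phi(t)=\frac t{t+\lambda},\qquad \Phi=\phi(K+\nu),\qquad \Delta=K-\hat K,\qquad \bar\varepsilon=\bar y-S\omega_H.$$

In this subsection we assume

$$\|T-T_{\mathbf x}\|_{HS}\lesssim n^{-1/2}\lesssim\mu,\qquad \|K-K_1\|\le\mu.\tag{4}$$

The first condition gives $\|K\|\lesssim1$ and

$$\|(T+t)(T_{\mathbf x}+t)^{-1}\|\lesssim1\qquad(t\ge\mu).\tag{5}$$

We also have $K_1=K^{1/2}P_GK^{1/2}$, where $P_G$ projects onto the range of $K^{1/2}G$. Hence $0\preceq K_1\preceq K$.

**Lemma 5.** *There is $g\in\mathbb R^n$, not depending on the sketches, such that $\|g\|\lesssim1$ and $\omega'=\omega_H-S^*K^{\zeta-1}g$ satisfies*
$$\|(T_{\mathbf x}+\lambda)^{1/2}\omega'\|\lesssim\lambda^\zeta+n^{-1/2}.$$

*Proof.* Put $t=\zeta-1/2$. By the singular value decomposition of $S$, every vector $T_{\mathbf x}^tv$ equals $S^*K^{\zeta-1}g$ for some $g$ with $\|g\|\le\|v\|$.

If $t\ge1$, take $v=v_0$. Then (F3) gives $\|\omega'\|\lesssim n^{-1/2}$.

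If $t<1$, then (5) and (F1) give $\omega_H=(T_{\mathbf x}+\lambda)^tv_1$ with $\|v_1\|\lesssim1$. The component of $\omega_H$ on which $T_{\mathbf x}\ge\lambda$ equals $T_{\mathbf x}^tv$ with $\|v\|\le2\|v_1\|$. The remaining component $\omega'$ has $\|(T_{\mathbf x}+\lambda)^{1/2}\omega'\|\le(2\lambda)^\zeta\|v_1\|$. ∎

**Lemma 6.** *We have $\|(I-\Pi)K\|\le2\mu$ and $\Pi\Phi\Pi\preceq C\phi(K)$ with $C\lesssim1$. If $r\ge2$, then*

$$\Delta=(I-Q)K(I-Q),\qquad \Pi\Delta=0,\qquad \|\Delta\|\le2\mu,$$

*and $\|(I-Q)K^t\|\lesssim\mu^{t\wedge(r-1)}$ for $0\le t\le\zeta$.*

*Proof.* The first bound follows from $\|(I-\Pi)K_1\|\le\mu$ and (4). Next, $K+\nu\preceq K_1+2\nu$, and $K_1\ge\mu$ on the range of $\Pi$. By (F2),

$$\Pi\Phi\Pi\preceq\Pi\phi(K_1+2\nu)\Pi\preceq(1+2\nu/\mu)\phi(K_1)\preceq(1+2\nu/\mu)\phi(K).$$

For $r\ge2$, the statements about $\Delta$ follow from the definition of $\hat K$ and from $Q\succeq\Pi$. Put $M=(I-\Pi)K$. Then

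$$K^{r-1}-M^{r-1}=\sum_{i=0}^{r-2}K^i\,\Pi K\,M^{r-2-i},$$

and $I-Q$ annihilates the right side. So $\|(I-Q)K^{r-1}\|\le(2\mu)^{r-1}$. Smaller powers follow from (F1), and larger ones from $\|K\|\lesssim1$. ∎

**Proposition 7.** *Assume (4) and $\|\Delta\|\le\nu/2$. If $r=1$, assume also that, for some $\eta\ge0$,*

$$\|\Phi^{1/2}\Delta K^tg\|\lesssim\eta+\lambda^{1+t}\quad\text{for all }t\in\{\zeta-1,\zeta-2,\dots\}\cap[0,\infty).\tag{6}$$

*Put $\eta_a=\lambda^{-a}\eta$ if $r=1$, and $\eta_a=\mu^{r+1-a}$ if $r\ge2$. Then, for all $a\in[0,1/2]$,*

$$\operatorname{err}_a(\hat f)\lesssim\lambda^{-a}\big(\lambda^\zeta+n^{-1/2}+\|(T+\lambda)^{-1/2}S^*\bar\varepsilon\|\big)+\eta_a.$$

*Proof.* Let $\beta=K^{\zeta-1}g$, $A=K+\nu$ and $\hat A=\hat K+\nu$.

**Step 1: comparison of norms.** Since $\|\Delta\|\le\nu/2$,

$$\nu/2\preceq\hat A\preceq2A,\qquad |\hat K|\preceq\hat A,\qquad \|A\hat A^{-1}\|\le2,\qquad \|\hat AA^{-1}\|\le2.$$

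By (5) and (F1),

$$\|T^{1/2-a}S^*v\|\lesssim\|(T_{\mathbf x}+\nu)^{1/2-a}S^*v\|\le\|A^{1-a}v\|\le2\|\hat A^{1-a}v\|.$$

Similarly, $\|T^{1/2-a}\omega'\|\lesssim\lambda^{-a}\|(T_{\mathbf x}+\lambda)^{1/2}\omega'\|$. In view of Lemma 5, it remains to bound $\|\hat A^{1-a}(\hat\alpha-\beta)\|$.

By (F2), $\phi(\hat A)\preceq2\Phi$. Moreover, $\hat A\ge\lambda$ on the range of $P$, and $\hat A\le2\lambda$ on its complement. Since $a\le1/2$, it follows that

$$\|Pv\|\le2\|\Phi^{1/2}v\|,\qquad \|\hat A^{1-a}(I-P)v\|\lesssim\lambda^{1-a}\|\Phi^{1/2}v\|.\tag{7}$$

**Step 2: the component outside the range of $P$.** Write $\zeta-1=k+s$ with $k$ an integer and $0\le s<1$. Telescoping gives

$$\beta=\hat K^kK^sg+\sum_{j=1}^k\hat K^{j-1}\Delta K^{\zeta-1-j}g.$$

Apply $\hat A^{1-a}(I-P)$, and note that $|\hat K|\le\lambda$ on the range of $I-P$. The first term contributes $O(\lambda^{\zeta-a})$, because $\|\hat A^{-s}K^s\|\le2$.

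If $r=1$, then by (6) and (7) the $j$th summand contributes $O(\lambda^{j-a}(\eta+\lambda^{\zeta-j}))$.

If $r\ge2$, then by Lemma 6 and (F1) it contributes at most a constant times

$$\lambda^{j-1}\|A^{1-a}(I-Q)\|\,\|\Delta\|\,\|(I-Q)K^{\zeta-1-j}\|\lesssim\lambda^{j-1}\mu^{2-a+\min(\zeta-1-j,\,r-1)}\le\lambda^{\zeta-a}+\mu^{r+1-a}.$$

In both cases,

$$\|\hat A^{1-a}(I-P)\beta\|\lesssim\lambda^{\zeta-a}+\eta_a.\tag{8}$$

**Step 3: the component in the range of $P$.** We have $\|(I-\Pi)\hat K\|\le2\mu+\nu/2\le\lambda/2$. Thus $\|(I-\Pi)P\|\le1/2$ and $P\Pi P\succeq\frac34P$. In particular, (3) has a unique solution.

Let $u=\hat\alpha-P\beta$. Since $\bar y=K\beta+S\omega'+\bar\varepsilon$, equation (3) reads

$$P\Pi P\,\hat Ku=P\Pi\big(\hat K(I-P)\beta+\Delta\beta+S\omega'+\bar\varepsilon\big).$$

We bound the four terms on the right.

- The first is $O(\lambda^\zeta+\eta_0)$ by (8) with $a=0$.
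- The second vanishes if $r\ge2$. If $r=1$, then $P\Pi=P$, so it is $O(\eta+\lambda^\zeta)$ by (6) and (7).
- The third is $O(\lambda^\zeta+n^{-1/2})$ by Lemma 5.
- For the fourth, (7), Lemma 6 and (5) give
$$\|P\Pi\bar\varepsilon\|\lesssim\|\phi(K)^{1/2}\bar\varepsilon\|=\|(T_{\mathbf x}+\lambda)^{-1/2}S^*\bar\varepsilon\|\lesssim\|(T+\lambda)^{-1/2}S^*\bar\varepsilon\|.$$

Finally, $\|\hat A^{1-a}u\|\lesssim\lambda^{-a}\|\hat Ku\|$ and $\lambda^{-a}\eta_0\le\eta_a$. Adding (8) proves the claim. ∎

### 4.2 Proof for Algorithm 1

**Lemma 8.** *If $c_1$ is large enough, then $\|K-K_1\|\le c_1m^{-1/\gamma}$ with probability at least $1-\delta/2$.*

*Proof.* Let $\mathcal N_{\mathbf x}(t)=\operatorname{tr}(K(K+t)^{-1})=\operatorname{tr}(T_{\mathbf x}(T_{\mathbf x}+t)^{-1})$. By (F2) and Jensen's inequality,

$$\mathbb E\,\mathcal N_{\mathbf x}(t)\le c_\gamma t^{-\gamma}.\tag{9}$$

Put $k=m/4$ and $t=(8c_\gamma/(\delta k))^{1/\gamma}$. With probability at least $1-\delta/4$, we have $\mathcal N_{\mathbf x}(t)\le k/2$. The decreasing eigenvalues of $K$ then satisfy $\lambda_{k+1}\le t$ and $\sum_{j>k}\lambda_j\le2t\mathcal N_{\mathbf x}(t)\le kt$.

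For a Gaussian matrix with $2k$ columns and $k\ge2$, Theorem 10.6 of Halko et al. (2011) states that

$$\mathbb E_G\|(I-P_G)K^{1/2}\|\le\Big(1+\sqrt{\tfrac k{k-1}}\Big)\lambda_{k+1}^{1/2}+\frac{e\sqrt{2k}}k\Big(\sum_{j>k}\lambda_j\Big)^{1/2}.$$

The right side is at most $7\sqrt t$. Since $\|K-K_1\|=\|(I-P_G)K^{1/2}\|^2$, Markov's inequality completes the proof. ∎

**Proof of Theorem 1.** Optimality of $\omega_H$ gives $\mathbb E[(y-f_H(x))x]=0$. The assumptions therefore imply

$$\mathbb E\|T-T_{\mathbf x}\|_{HS}^2\le\frac{\kappa^4}n,\qquad \mathbb E\|(T+\lambda)^{-1/2}S^*\bar\varepsilon\|^2\le\frac{\sigma^2c_\gamma}{n\lambda^\gamma}.$$

Also $n^{-1/2}\le m^{-1/\gamma}$. By Markov's inequality, (9) and Lemma 8, with probability at least $1-3\delta/4$ we have (4) together with

$$\|(T+\lambda)^{-1/2}S^*\bar\varepsilon\|\lesssim(n\lambda^\gamma)^{-1/2},\qquad \mathcal N_{\mathbf x}(\lambda)\lesssim\lambda^{-\gamma}.$$

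For $r\ge2$, take $\nu=4\mu$ and $c_2=8$, and apply Proposition 7.

For $r=1$, condition on the data and on $G$. Put $D=K-K_1$ and $J=G'G'^\top-I$. Then

$$\Delta=(I-\Pi)K+\Pi K(I-\Pi)-\tfrac12\Pi(DJ+JD)\Pi.\tag{10}$$

Both $\Pi$ and $\Pi D$ have rank at most $m/2$. By (F4), with probability at least $1-\delta/8$, we have $\|\Pi G'\|\lesssim1$ and $\|\Pi DG'\|\lesssim\mu$. So $\|\Delta\|\le\nu/2$ for a deterministic multiple $\nu\ge4\mu$ of $\mu$. Set $c_2=2\nu/\mu$. Note that $\Phi$ does not depend on $G'$.

We verify (6) with

$$\eta=\mu(\mu/\lambda)^{\gamma/2}\asymp(m^{1+2/\gamma}\lambda^\gamma)^{-1/2}.$$

For the first term of (10), use $\Phi\preceq(K+\nu)/\lambda$ and $\gamma\le1$:

$$\|\Phi^{1/2}(I-\Pi)\|\,\|(I-\Pi)K\|\lesssim(\mu/\lambda)^{1/2}\mu\le\eta.$$

For the second term, (F1) gives

$$\|K(I-\Pi)\|\,\|(I-\Pi)K^t\|\lesssim\mu^{1+(t\wedge1)}\le\eta+\lambda^{1+t}.$$

For the third term, any fixed matrix $M$ and vector $v$ satisfy

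$$\mathbb E\|MJv\|^2=\tfrac2m\big(\|M\|_{HS}^2\|v\|^2+\|Mv\|^2\big)\le\tfrac4m\|M\|_{HS}^2\|v\|^2.$$

Lemma 6 gives $\|\Phi^{1/2}\Pi\|_{HS}^2\lesssim\mathcal N_{\mathbf x}(\lambda)\lesssim\lambda^{-\gamma}$. Since $\|D\|\le\mu$,

$$\mathbb E\|\Phi^{1/2}\Pi(DJ+JD)\Pi K^tg\|^2\lesssim\frac{\mu^2}{m\lambda^\gamma}\asymp\eta^2.$$

There are at most $\zeta$ values of $t$, so (6) holds with probability at least $1-\delta/8$. Proposition 7 now gives the result. ∎

**Proof of Corollary 2.** Replace $m$ by the largest multiple of $4$ not exceeding $m\wedge n^{\gamma/2}$. If this number is below a suitable constant, then $\epsilon_r\asymp1$ and $\hat f=0$ suffices. Otherwise the replacement changes $\epsilon_r$ only by a constant factor. Apply Theorem 1 with $\lambda=\max(c_2\mu,\bar n^{-1/(2\zeta+\gamma)})$, where $\bar n=n\wedge m^{1+2/\gamma}$ for $r=1$ and $\bar n=n$ for $r\ge2$. For $r=1$, note that $\bar n^{-1/(2\zeta+\gamma)}\ge m^{-1/\gamma}$ because $\zeta\ge1$. ∎

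### 4.3 Preliminaries for the Lower Bounds

**Gaussian models.** For a positive definite $T$ on $\mathbb R^p\subset H$ and $\theta\in\mathbb R^p$, let

$$z\sim N(0,I_p),\qquad x=T^{1/2}z,\qquad y=\langle\theta,z\rangle+\xi,$$

where $\xi$ is zero or an independent standard normal variable. Our models will satisfy

$$\operatorname{tr}T^\gamma\lesssim1,\qquad \|T^{-\zeta}\theta\|\lesssim1.\tag{11}$$

We have $u/(1+u)\le u^\gamma$ and $\mathbb E[\|x\|^2x\otimes x]\preceq3(\operatorname{tr}T)T$. So (11) implies Assumptions 1–3 with some constants. Multiplying $x$ and then $y$ by small constants yields the prescribed ones and changes the error by a constant factor.

For $e=\langle v,z\rangle$ we have $\|L^{-a}e\|_\rho=\|T^{-a}v\|$. If $a>0$, every nonlinear $e$ has infinite norm.

We bound failure probabilities averaged over a prior, so we may fix the algorithm's seed. We may also assume that $m$ exceeds a large constant, since extra columns only help. Terms $o(1)$ refer to $m\to\infty$.

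**The statistical term.** Let $d=\lceil4n^{\gamma/(2\zeta+\gamma)}\rceil$, $\lambda=d^{-1/\gamma}$, $T=\lambda I_d$ and $\xi\sim N(0,1)$. The ball of radius $\lambda^\zeta/2$ contains $2^d$ vectors $\theta$ at mutual distance at least $\lambda^\zeta/4$. The Kullback–Leibler divergence between any two of the sample laws is at most $n\lambda^{2\zeta}/2\le d/8$. By Fano's inequality, every estimator has, for one of these laws and with probability at least $1/2$,

$$\operatorname{err}_a(\hat f)\gtrsim n^{-(\zeta-a)/(2\zeta+\gamma)}.\tag{12}$$

**Bounded inputs.** All our models have $p\lesssim n$. Condition each coordinate of $z$, in an eigenbasis of $T$, to lie in $[-t,t]$ with $t=C\sqrt{\log2n}$. For large $C$, this changes the sample law by at most $1/10$ in total variation and multiplies $T$ by a number in $[1/2,1]$. The pair $(x/t,y/t^{2\zeta})$ has bounded inputs and satisfies the assumptions, after a constant rescaling as above. The error of a linear predictor is multiplied by a factor of order $t^{-2(\zeta-a)}$. Thus Remark 3 follows from the proof of Theorem 3.

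We also need to know how well Wishart noise hides a translation.

**Lemma 9.** *Let $W=X^\top X$, where $X$ is a standard Gaussian $q\times k$ matrix and $q\ge\max(3k,12)$. Let $p_W$ be its density on the symmetric matrices. For every symmetric $\Psi$,*

$$\int|\partial_\Psi p_W|\lesssim\|\Psi\|_{HS}/\sqrt q.$$

*The same bound holds for the total variation distance between $W$ and $W+\Psi$.*

*Proof.* On the positive cone, $p_W$ is proportional to $(\det W)^be^{-\operatorname{tr}W/2}$ with $b=(q-k-1)/2>2$. Extended by zero, it is $C^2$ with exponentially decaying derivatives. Hence

$$\mathbb E(\partial_\Psi\log p_W)^2=-\mathbb E\,\partial_\Psi^2\log p_W=b\,\mathbb E\operatorname{tr}(W^{-1}\Psi W^{-1}\Psi)\le q\|\Psi\|_{HS}^2\,\mathbb E\|W^{-1}\|^2.$$

For $t\ge1$, Proposition 10.4 of Halko et al. (2011) gives

$$\mathbb P\Big(\|X^\dagger\|\ge\frac{e\sqrt q}{q-k+1}\,t\Big)\le t^{-(q-k+1)}.$$

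So $\mathbb E\|W^{-1}\|^2\lesssim q^{-2}$, which for $k=1$ is also elementary. The Cauchy–Schwarz inequality proves the first claim. Integration along the translation proves the second. ∎

### 4.4 Proof of Theorem 3 for One Pass

By (12), we may assume $m^{1+2/\gamma}\le n$. We hide a small coupling between a leading direction and $d$ intermediate ones. The coupling changes the correct prediction, but the small eigenvalues mask its effect on the sketch.

**Step 1: the family.** Put

$$k=m+3,\quad \mu=k^{-1/\gamma},\quad \lambda=\mu^{\frac{2+\gamma}{2\zeta+\gamma}},\quad d=\lceil\lambda^{-\gamma}\rceil,\quad \tau=\frac\mu{\lambda\sqrt k}.$$

Then $\mu\le\lambda=o(1)$ and

$$d\le k,\qquad \tau\sqrt k\le1,\qquad \tau\lambda\sqrt d\asymp\lambda^\zeta.\tag{13}$$

We must show that the error is $\gtrsim\lambda^{\zeta-a}$.

Split the coordinates into a top part $\mathbb R^2$ with basis $e_1,e_2$, a middle part $\mathbb R^d$, and two tail parts $\mathbb R^{3k}$. The top and middle parts form the head. For $s\in[-1,1]^d$, let

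$$M=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad M_s=\begin{pmatrix}M&\tau e_2s^\top\\ \tau se_2^\top&\lambda^{-1}I_d\end{pmatrix},\qquad T=\operatorname{diag}(M_s^{-1},\mu I_{3k},2\mu I_{3k}).$$

Take $\theta=2e_1+e_2$ and $\xi\sim N(0,1)$. Note that $T\theta=e_1$ for every $s$.

Since $\tau\|s\|\le1$, we have $M_s\succeq\frac12\operatorname{diag}(I_2,\lambda^{-1}I_d)$ for small $\lambda$. Thus $\|T\|\le2$ and $\operatorname{tr}T^\gamma\lesssim1$.

For the source condition, consider the invariant subspace spanned by $e_1,e_2$ and $s\ne0$. By interlacing, two eigenvalues of $M_s$ on it are at most $3$. The third, $\vartheta$, lies in $[\lambda^{-1},\lambda^{-1}+1]$. The eigenvalue equation shows that the top part of its unit eigenvector has norm at most $\tau\|s\|/(\vartheta-3)\lesssim\lambda^\zeta$. Hence $\|T^{-\zeta}\theta\|\lesssim1+\vartheta^\zeta\lambda^\zeta\lesssim1$, and (11) holds.

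The middle rows of $M_sM_s^{-1}=I$ give, for every vector $w$,

$$(Tw)^{\rm mid}=\lambda\big(w^{\rm mid}-\tau s\,\langle e_2,Tw\rangle\big).\tag{14}$$

We give $s$ the prior density $\pi_0(s)=\prod_j\cos^2(\pi s_j/2)$ on $[-1,1]^d$. It satisfies $\mathbb E\|\nabla\log\pi_0\|^2=\pi^2d$.

**Step 2: what the sketch reveals.** Add three independent labelled test points to the sample, and give them the indices $1,2,3$. Let $Z$ have rows $z_i^\top$, and let $\mathbf y$ be the vector of all $n+3$ labels. Gaussian conditioning gives

$$Z=\tfrac16\mathbf y\theta^\top+\Xi,$$

where $\Xi$ has independent $N(0,\Sigma)$ rows with $\Sigma=I-\theta\theta^\top/6$. The variables $s$, $\mathbf y$ and $\Xi$ are independent.

Choose $V\in\mathbb R^{(n+3)\times k}$ with orthonormal columns, as a function of $\mathbf y$, as follows. Its first three columns are the coordinate vectors of the test points, and its range contains the algorithm's queries, padded with zeros. Then $\mathbf y$ and $ZTZ^\top V$ determine the three predictions.

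Given $\mathbf y$, the matrix $\Xi^\top V$ has independent $N(0,\Sigma)$ columns and is independent of $\Xi_\perp=(I-VV^\top)\Xi$. Let $w_1,\dots,w_k$ be the head parts of these columns. Let $W_1,W_2$ be the $k\times k$ Gram matrices of its two tail blocks, which are independent Wishart matrices.

Put $b_j=M_s^{-1}w_j$, $B=(b_1,\dots,b_k)$ and $\Psi_s=B^\top M_sB/\mu$. Define

$$\mathcal O=(\mathbf y,\ B,\ Y_1,\ Y_2),\qquad Y_1=W_1+2\Psi_s,\qquad Y_2=W_2-\tfrac12\Psi_s.$$

We claim that the law of $ZTZ^\top V$ given $(s,\mathcal O)$ depends only on $\mathcal O$. With $F=T\Xi^\top V$,

$$ZTZ^\top V=\big(\tfrac16\mathbf y\theta^\top+\Xi_\perp+VF^\top T^{-1}\big)\big(\tfrac16e_1\mathbf y^\top V+F\big).$$

The head of $F$ is $B$, and it determines $F^\top\theta=F^\top T^{-1}e_1$. Next,

$$F^\top T^{-1}F=\mu(\Psi_s+W_1+2W_2)=\mu(Y_1+2Y_2).$$

The remaining terms are linear in $\Xi_\perp$. Their Gaussian law depends on the tail of $F$ only through its Gram matrix, which is

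$$\mu^2(W_1+4W_2)=\mu^2(Y_1+4Y_2).$$

This proves the claim. We may therefore treat the three predictions as functions of $\mathcal O$ and independent randomness.

**Step 3: a scalar that must be estimated.** Let $\psi(x)\in\mathbb R^2$ be the top part of $Tz$. For $i\le3$, the vector $\psi(x_i)=y_ie_1/6+b_i^{\rm top}$ is known from $\mathcal O$. As a measurable function of these three vectors, choose a unit vector $u\in\mathbb R^3$ with $\sum_iu_i\psi(x_i)=0$. Put

$$h=\frac1{\lambda\sqrt d}\sum_{i\le3}u_ib_i^{\rm mid}=\frac1{\sqrt d}\sum_{i\le3}u_i\big(w_i^{\rm mid}-\tau s\langle e_2,b_i\rangle\big),\tag{15}$$

where we used (14). The vector $h$ is a function of $(\mathbf y,b_1,b_2,b_3)$. Apply (F4) to the $d\times3$ matrix with columns $w_i^{\rm mid}$. It shows that $\|h\|\to1$ in probability and that $\mathbb E\|h\|^4\lesssim1$.

For $i\le3$ we have $f_H(x_i)=5y_i/6+\langle M_s\theta,b_i\rangle$. The top part of $M_s\theta$ is fixed, and its middle part is $\tau s$. Hence

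$$\sum_{i\le3}u_if_H(x_i)=(\text{a function of }\mathcal O)+\tau\lambda\sqrt d\,\langle s,h\rangle.\tag{16}$$

**Step 4: the score in the direction $h$.** The argument here is an $L^1$ form of the van Trees method (Gill & Levit, 1995). Let $p(s,\mathcal O)$ be the joint density, which is $C^1$ in $s$ when extended by zero. We show that

$$\mathbb E\big|\langle h,\nabla_s\log p\rangle\big|\lesssim1.\tag{17}$$

The derivative of $M_s$ in the direction $h$ is $\dot M=\tau(e_2h^\top+he_2^\top)$. Three factors of $p$ depend on $s$.

*The prior.* Write $\nabla=\nabla\log\pi_0(s)$. By (15),

$$|\langle h,\nabla\rangle|\le d^{-1/2}\sum_{i\le3}\big(|\langle w_i^{\rm mid},\nabla\rangle|+\|\nabla\|\,|\langle e_2,b_i\rangle|\big).$$

The $w_i$ are independent of $s$, so the expectation is $O(1)$.

*The columns of $B$.* With $\Sigma$ restricted to the head, the score of $b_j$ is

$$\operatorname{tr}(M_s^{-1}\dot M)-w_j^\top\Sigma^{-1}\dot Mb_j.$$

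For $j\le3$ it is $O(\tau\|h\|(1+\|w_j\|\|b_j\|))$. Since $\mathbb E\|w_j\|^4\lesssim d^2$ and $\mathbb E\|b_j\|^4\lesssim1$, its mean absolute value is $O(\tau\sqrt d)$.

For $j>3$, condition on $(s,\mathbf y,b_1,b_2,b_3)$. The scores are then independent centered Gaussian quadratic forms, each with variance $O(\|\dot M\|_{HS}^2)=O(\tau^2\|h\|^2)$. Their sum has mean absolute value $O(\tau\sqrt k)$. Both bounds are $O(1)$ by (13).

*The matrices $Y_1,Y_2$.* Given $(s,\mathbf y,B)$, these are independent Wishart matrices translated by multiples of $\Psi_s$. By Lemma 9, their contribution is at most a constant times

$$\frac{\mathbb E\|B^\top\dot MB\|_{HS}}{\mu\sqrt k}\le\frac{2\tau}{\mu\sqrt k}\,\mathbb E\big[\|B^\top e_2\|\,\|B^{\rm mid}\|\,\|h\|\big]\lesssim\frac{\tau\lambda k}{\mu\sqrt k}=1.$$

Here we used $\mathbb E\|B^\top e_2\|^4\lesssim k^2$ and $\mathbb E\|B^{\rm mid}\|^4\lesssim\lambda^4k^2$. The latter follows from (14), (F4) and $d\le k$. This proves (17).

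**Step 5: conclusion.** Since $h$ depends only on $\mathcal O$, integrating (17) along lines gives

$$\int|p(s+\epsilon h,\mathcal O)-p(s,\mathcal O)|\,ds\,d\mathcal O\lesssim\epsilon.$$

Let $\hat t$ be any estimate based on $\mathcal O$ and independent randomness. The event $\{|\hat t-\langle s,h\rangle|<\epsilon\|h\|^2/2\}$ is disjoint from its image under $s\mapsto s+\epsilon h$. Its probability is therefore at most $1/2+O(\epsilon)$.

Fix a small $\epsilon$ and write $e=\hat f-f_H$. By (13) and (16), there is $c_0>0$ such that

$$\mathbb P\Big(\Big|\sum_{i\le3}u_ie(x_i)\Big|\ge c_0\lambda^\zeta\Big)\ge0.45.\tag{18}$$

Let $\Pi_0$ project onto the span of $Te_1$ and $Te_2$. By (14), the restriction of $T$ to the middle and tail coordinates has norm at most $3\lambda$. Thus $\|(I-\Pi_0)T\|\le3\lambda$, and $\|(I-\Pi_0)T^a\|\le(3\lambda)^a$ by (F1). Whenever the error is finite, we can therefore write

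$$e=\langle v,\psi\rangle+e',\qquad v\in\mathbb R^2,\qquad \|e'\|_\rho\le(3\lambda)^a\operatorname{err}_a(\hat f).$$

For $a=0$, simply take $v=0$.

By the choice of $u$, the sum in (18) equals $\sum_iu_ie'(x_i)$, and its square is at most $\sum_ie'(x_i)^2$. Given $s$ and the training sample, the latter has mean $3\|e'\|_\rho^2$. Markov's inequality yields

$$0.45\le\mathbb P\big(\operatorname{err}_a(\hat f)>c\lambda^{\zeta-a}\big)+9c^2/c_0^2.$$

Taking $c$ small completes the proof for $r=1$. ∎

### 4.5 Proof of Theorem 3 for Several Passes

By (12), only the term in $m$ remains. Put $\ell=(r+1)m$ and $\mu=\ell^{-1/\gamma}$. Let $\lambda=\mu$ if $\zeta\le r+1$, and $\lambda=1$ otherwise.

Let $\Lambda$ be diagonal, with a head $\operatorname{diag}(\lambda,2\lambda,\dots,(r+2)\lambda)$ and tail blocks $i\mu I_{4\ell}$ for $1\le i\le r+1$. Let $\theta_0$ have entries $\lambda^\zeta$ on the head and $0$ on the tail. For a Haar orthogonal matrix $O$, take

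$$T=O\Lambda O^\top,\qquad \theta=O\theta_0,\qquad \xi=0.$$

Then (11) holds.

Let $Z$ have rows $z_1^\top,\dots,z_n^\top$. It is independent of $O$, so we fix it and reveal it together with $\theta$. Since $K=ZTZ^\top/n$, a product with $K$ can be obtained from one product with $T$. Since $Sx=ZTz/\sqrt n$, the prediction depends on the test point only through $Tz$.

**Step 1: reduction to a Krylov space.** This is a version, for a fixed number of passes, of the reduction of Chewi et al. (2024). See also Dereziński et al. (2026).

We reveal $O$ through adaptive products with $O$ and $O^\top$. At each stage $O$ is known on some subspace $E$. By invariance of Haar measure and induction on the products, its restriction to $E^\perp$ is conditionally a uniform isometry onto $(OE)^\perp$.

Start with $E_0=\operatorname{span}\theta_0$. In pass $t$, choose an $m$-dimensional subspace $V_t\perp OE_{t-1}$ such that $OE_{t-1}\oplus V_t$ contains the queries. Reveal $O^\top$ on $V_t$, and put $F_t=E_{t-1}\oplus O^\top V_t$. Then reveal $O$ on $E_t=F_t+\Lambda F_t$. This answers all the queries of that pass.

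Given the past, $O^\top V_t$ is a uniform $m$-dimensional subspace of $E_{t-1}^\perp$. Using extra randomness, we can therefore write $F_t=E_{t-1}+\operatorname{range}G_t$, where the $G_t$ are independent standard Gaussian matrices with $m$ columns.

The same construction applies to one further set of $m$ vectors, chosen after the last pass. With $G=(G_1,\dots,G_{r+1})$, we obtain

$$E_r\subset F_{r+1}\subset\mathcal K:=\operatorname{span}\{\Lambda^j\theta_0,\ \Lambda^jG:\ 0\le j\le r\}.$$

**Step 2: approximation from $\mathcal K$.** By (F4), with probability $1-o(1)$, the singular values of the head block and of each tail block $G^{(i)}$ of $G$ lie in $[\sqrt\ell/2,4\sqrt\ell]$. We work on this event.

For $v\in\mathcal K$, the residual has the form

$$e=\Lambda v-\theta_0=\sum_{j=1}^{r+1}\Lambda^jGc_j+q(\Lambda/\lambda)\theta_0,$$

where $c_j\in\mathbb R^\ell$, and $q$ is a polynomial of degree at most $r+1$ with $q(0)=-1$.

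The $i$th tail block of $e$ is $G^{(i)}\sum_j(i\mu)^jc_j$. The matrix $(i^j)_{1\le i,j\le r+1}$ is invertible, so $\mu^j\sqrt\ell\,\|c_j\|\lesssim\|e^{\rm tail}\|$ for every $j$.

The value $q(0)$ is a fixed linear combination of $q(1),\dots,q(r+2)$. Hence $\|q(\Lambda/\lambda)\theta_0\|\gtrsim\lambda^\zeta$. The head coordinates now give

$$\lambda^\zeta\lesssim\|e^{\rm head}\|+(\lambda/\mu)^{r+1}\|e^{\rm tail}\|\lesssim(\lambda/\mu)^{r+1}\mu^a\|\Lambda^{-a}e\|.$$

By the choice of $\lambda$,

$$\min_{v\in\mathcal K}\|\Lambda^{-a}(\Lambda v-\theta_0)\|\gtrsim\mu^{\min(\zeta,r+1)-a}.\tag{19}$$

**Step 3: the case $a>0$.** The error is infinite unless the prediction equals $\langle v,Tz\rangle$ almost everywhere for some $v$. Since $Tz$ has a positive density, this $v$ is determined by the information revealed in the $r$ passes. Include it among the further vectors of Step 1. Then $O^\top v\in\mathcal K$, and the error $\|\Lambda^{-a}(\Lambda O^\top v-\theta_0)\|$ is bounded below by (19).

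**Step 4: the case $a=0$.** Here nonlinear predictions must also be ruled out. Take $G_{r+1}$ independent of everything else, and condition on $G$ and on the information revealed in the $r$ passes.

For a test point, $z'=O^\top z$ is standard Gaussian and independent of $O$, and $Tz=O\Lambda z'$. Since $O$ is uniform on $E_r^\perp$, the vector $Tz$ can be simulated from $\|\Lambda z'\|^2$ and the projection of $z'$ onto $\Lambda\mathcal K$.

Write the component of $\theta_0$ orthogonal to $\Lambda\mathcal K$ as $\varrho w$, with $\|w\|=1$. By (19), $\varrho\gtrsim\mu^{\min(\zeta,r+1)}$. We have $G^\top\Lambda^2w=0$, so the singular value bounds give $\|(\Lambda^2w)^{\rm head}\|\lesssim\|(\Lambda^2w)^{\rm tail}\|$. Therefore

$$\|\Lambda^2w\|\lesssim\mu^2.\tag{20}$$

Let $U$ be the space of vectors in the first tail block that are orthogonal to the columns of $G^{(1)}$. It has dimension $3\ell$, it is orthogonal to $\theta_0$ and $\Lambda\mathcal K$, and $\Lambda=\mu$ on it.

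Decompose $z'=z_U+tw+z''$ into independent orthogonal components, with $t\sim N(0,1)$. The projection of $z'$ onto $\Lambda\mathcal K$ is a function of $z''$. Moreover,

$$f_H(x)=\langle\theta_0,z''\rangle+\varrho t,$$

$$\|\Lambda z'\|^2=\mu^2\|z_U\|^2+\|\Lambda z''\|^2+\big(2t\langle\Lambda^2w,z''\rangle+t^2\langle\Lambda^2w,w\rangle\big).$$

By (20), the last bracket has mean absolute value $O(\mu^2)$. Apply Lemma 9 with $k=1$ to $\|z_U\|^2\sim\chi^2_{3\ell}$. Deleting the bracket changes the law of $(t,z'',\|\Lambda z'\|^2)$ by $O(\ell^{-1/2})$ in total variation. After the deletion, $t$ is independent of the pair formed by $z''$ and the prediction. Consequently

$$\mathbb P\big(|\hat f(x)-f_H(x)|\le\varrho/10\big)\le0.08+o(1).$$

Markov's inequality over the test point now shows that $\operatorname{err}_0(\hat f)\gtrsim\mu^{\min(\zeta,r+1)}$ with probability at least $0.9-o(1)$. This completes the proof of Theorem 3. ∎

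## 5. Conclusion

We have found the minimax rates of sketched least-squares regression for every $\zeta\ge1$, every norm between the prediction norm and the $H$-norm, and every fixed number of passes. One sketch of dimension $m$ carries the accuracy of $m^{1+2/\gamma}$ samples. With $r\ge2$ passes, the approximation power of the sketch saturates exactly at regularity $r+1$.

The constants depend on $r$, and the tuning of Algorithm 1 uses the parameters of the class. The lower bounds concern access to $K$ through products, so they do not cover methods that read entries adaptively. Two open questions are whether $\lambda$ can be chosen from the sketch alone, and whether the logarithm in Remark 3 can be removed.
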